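# A short convergence proof of the modulus-based matrix splitting iteration method for a class of nonlinear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of Zheng's convergence theorems for the modulus-based matrix splitting iteration method. The linear part of the complementarity problem is an $H_+$-matrix with an $H$-splitting, and the nonlinear part is diagonal, nondecreasing and Lipschitz. A slope bound for a function of one variable, used in one row of the iteration, shows that the iteration is a contraction in all three of Zheng's parameter ranges. The only result quoted is Banach's fixed-point theorem. The same argument gives existence and uniqueness of the solution, a linear rate and a larger convergence domain.

**Keywords** Nonlinear complementarity problem · Modulus-based method · $H$-splitting · Contraction

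**Mathematics Subject Classification** 65F10 · 90C33

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and a mapping $\varphi$, the nonlinear complementarity problem NCP($f$) asks for $z\in\mathbf R^n$ with

$$z\ge 0,\qquad f(z):=Az+q+\varphi(z)\ge 0,\qquad z^Tf(z)=0. \tag{1}$$

Throughout, the $i$th component of $\varphi$ is a nondecreasing Lipschitz function of $z_i$ alone.

For $\varphi=0$ this is the linear complementarity problem, for which Bai [1] introduced the modulus-based matrix splitting iteration method. Its convergence theory for $H_+$-matrices was extended in [2,3]. New convergence proofs for its multisplitting versions were given in [4] and applied to error control in [5].

The method was carried over to (1) in [6,7]; see [8,9] for further work on this class. Xia and Li [6] proved convergence for $H$-compatible splittings of $H_+$-matrices. Zheng [10, Theorems 3.1 and 3.2] extended this to all $H$-splittings, with three ranges for the parameter matrix. The proofs in [10] bound the error by nonnegative iteration matrices and estimate their spectral radii through $M$-matrix theory, one range at a time. The same scheme appears in later work on related problems, for example [11].

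In this paper, both of Zheng's theorems are obtained from one scalar observation. In each row of the iteration, the slope of the diagonal term on either half-line is a difference of two numbers whose sum is the diagonal coefficient of the new iterate. The iteration contracts as soon as these numbers exceed half of a weighted off-diagonal row sum. No estimate of an inverse matrix or of a spectral radius is needed.

The tools themselves are classical. Examining the row in which a vector attains its maximum norm is the usual argument for diagonally dominant matrices. It underlies the bounds of Varah [12] and Hu [13], the latter of which is quoted in [10]. Contraction in a weighted maximum norm is also standard; see [14] for a recent use with projected splitting methods. The weights below are those of [10], and the slope bound is a form of the identity $a+b-|a-b|=2\min\{a,b\}$, familiar from the analysis of relaxation parameters (e.g., [11]). The contribution here is to apply these tools directly to the nonlinear iteration.

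Section 2 fixes the notation. The proofs are in Sect. 3, two examples are in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, and $e=(1,\dots,1)^T$. We write $A=(a_{ij})=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

An *$M$-matrix* is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an *$H_+$-matrix* if $\langle A\rangle$ is an $M$-matrix and all $a_{ii}>0$. A splitting $A=M-N$, with $M=(m_{ij})$ and $N=(n_{ij})$, is an *$H$-splitting* if $\langle M\rangle-|N|$ is an $M$-matrix. It is *$H$-compatible* if $\langle M\rangle-|N|=\langle A\rangle$.

For every $H$-splitting there is a vector $d$ with

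$$d>0,\qquad (\langle M\rangle-|N|)d>0. \tag{2}$$

Indeed, $d=(\langle M\rangle-|N|)^{-1}e$ will do, because the inverse is nonnegative and has no zero row.

**Lemma 1** (Banach) *Let $F:\mathbf R^n\to\mathbf R^n$ satisfy $\|F(x)-F(y)\|\le c\|x-y\|$ for all $x,y$, in some norm and with $0\le c<1$. Then $F$ has exactly one fixed point $x^*$, and every sequence $x^{(k)}=F(x^{(k-1)})$ satisfies $\|x^{(k)}-x^*\|\le c^k\|x^{(0)}-x^*\|$.*

## 3 Simplified convergence proofs

Fix a splitting $A=M-N$, a number $h>0$ and a matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with all $\omega_i>0$. Put

$$z(x)=\tfrac1h(|x|+x),\qquad G(x)=Nx+(\Omega-A)|x|-h\,[\,q+\varphi(z(x))\,].$$

The following reformulation is known [1,6]. We include its proof for completeness.

**Lemma 2** *The map $x\mapsto z(x)$ is a bijection from the solutions of $(\Omega+M)x=G(x)$ onto the solutions of* (1).

*Proof* Let $w(x)=\frac1h\Omega(|x|-x)$. The map $x\mapsto(z(x),w(x))$ is a bijection from $\mathbf R^n$ onto the pairs $z,w\ge0$ with $z^Tw=0$, with inverse $x=\frac h2(z-\Omega^{-1}w)$. The claim follows from the identity $(\Omega+M)x-G(x)=h\,[f(z(x))-w(x)]$. $\square$

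**Method 1** [6,7] *Choose $x^{(0)}\in\mathbf R^n$. For $k=1,2,\dots$, solve*

$$(\Omega+M)x^{(k)}=G(x^{(k-1)})$$

*and put $z^{(k)}=z(x^{(k)})$.*

The choice $M=\frac1\alpha(D_A-\beta L_A)$ gives the modulus-based accelerated overrelaxation (MAOR) method.

From now on, $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^T$, and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n)\ge0$ is such that

$$0\le\varphi_i(t)-\varphi_i(t')\le\psi_i\,(t-t')\qquad\text{for } t\ge t'\ge0. \tag{3}$$

By the mean value theorem, this includes the setting of [10], where $\varphi_i$ is differentiable with $0\le\varphi_i'\le\psi_i$.

**Theorem 3.1** *Let* (3) *hold. Suppose that there is a vector $d>0$ such that, for every $i$,*

$$s_i:=\frac1{2d_i}\sum_{j\ne i}\bigl(|a_{ij}|+|m_{ij}|+|n_{ij}|\bigr)d_j\;<\;\mu_i:=\min\{a_{ii},\,m_{ii},\,\omega_i,\,\omega_i+n_{ii}-\psi_i\}. \tag{4}$$

*Then $\Omega+M$ is nonsingular, problem* (1) *has exactly one solution $z^*$, and the iterates $z^{(k)}$ of Method* 1 *converge to $z^*$ at least R-linearly from every $x^{(0)}$.*

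*Proof* Put $\|x\|=\max_i|x_i|/d_i$ and $p_i=\omega_i+m_{ii}$. Since $p_i\ge2\mu_i>2s_i\ge0$,

$$c:=\max_i\frac{p_i-2\mu_i+2s_i}{p_i}\in[0,1).$$

The terms of $G_i(x)$ that involve $x_i$ add up to $g_i(x_i)$, where

$$g_i(t)=n_{ii}t+(\omega_i-a_{ii})|t|-h\,\varphi_i\bigl(\tfrac1h(|t|+t)\bigr).$$

By (3), a difference quotient of $g_i$ equals

$$m_{ii}-\omega_i\ \text{ on }(-\infty,0],\qquad (\omega_i+n_{ii}-\tau)-(a_{ii}+\tau)\ \text{ on }[0,\infty),$$

with some $\tau\in[0,\psi_i]$. Each expression is a difference of two numbers that are at least $\mu_i$ and have sum $p_i$. Such numbers lie in $[\mu_i,\,p_i-\mu_i]$. Cutting an interval at $0$ if necessary, we obtain

$$|g_i(t)-g_i(t')|\le(p_i-2\mu_i)\,|t-t'|\qquad\text{for all }t,t'\in\mathbf R. \tag{5}$$

Now let $x,y,v$ be any vectors with $(\Omega+M)v=G(x)-G(y)$, and choose $i$ with $|v_i|=\|v\|d_i$. Row $i$ reads

$$p_iv_i=g_i(x_i)-g_i(y_i)+\sum_{j\ne i}\bigl[n_{ij}(x_j-y_j)-a_{ij}(|x_j|-|y_j|)-m_{ij}v_j\bigr].$$

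Take absolute values, use (5) and divide by $p_id_i$. With $r=\max\{\|x-y\|,\|v\|\}$, this gives

$$\|v\|\le\frac{p_i-2\mu_i+2s_i}{p_i}\,r\le c\,r.$$

As $c<1$, we cannot have $\|v\|>\|x-y\|$. Hence

$$\|v\|\le c\,\|x-y\|. \tag{6}$$

For $x=y$, (6) says that $\Omega+M$ has trivial kernel. For general $x,y$, it then says that $(\Omega+M)^{-1}G$ is a contraction. By Lemma 1 this map has a unique fixed point $x^*$, and by Lemma 2, $z^*=z(x^*)$ is the unique solution of (1). Finally,

$$\|z^{(k)}-z^*\|\le\tfrac2h\|x^{(k)}-x^*\|\le\tfrac2h\,c^k\|x^{(0)}-x^*\|.\qquad\square$$

To obtain Zheng's theorems, it remains to read their hypotheses row by row.

**Theorem 3.2** (cf. [10, Theorems 3.1 and 3.2]) *Let* (3) *hold, and let $A=M-N$ be an $H$-splitting of an $H_+$-matrix. Assume one of the following:*

(I) $\Omega\ge D_M+\Psi$;

(II) $\Omega\ge D_A+\Psi$;

(III) $\Omega d>\bigl[\tfrac12(|A|-\langle M\rangle+|N|)+\Psi\bigr]d$ *for some $d$ satisfying* (2).

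*Then all conclusions of Theorem* 3.1 *hold. In particular, Method* 1 *converges to the unique solution of* (1) *from every initial vector.*

*Proof* Take $d$ as in (2), using the given vector under (III). We verify (4).

From $|a_{ij}|\le|m_{ij}|+|n_{ij}|$ and (2) we get $0\le s_i<|m_{ii}|-|n_{ii}|$. Thus $m_{ii}$ has the sign of $m_{ii}-n_{ii}=a_{ii}>0$, so $s_i<m_{ii}-|n_{ii}|$. Adding $\frac12(|n_{ii}|-n_{ii})$ to both sides gives

$$\theta_i:=s_i+\tfrac12(|n_{ii}|-n_{ii})<\min\{a_{ii},m_{ii}\}. \tag{7}$$

Row $i$ of (III), divided by $d_i$, is exactly

$$\theta_i<\omega_i-\psi_i. \tag{8}$$

By (7), each of (I) and (II) also implies (8). Since $\theta_i=\max\{s_i,\,s_i-n_{ii}\}$ and $\psi_i\ge0$, inequalities (7) and (8) give (4). $\square$

**Corollary 1** ([10, Corollary 1]) *Let* (3) *hold and let $A$ be an $H_+$-matrix. If $0<\beta\le\alpha\le1$ and $\Omega\ge\frac1\alpha D_A+\Psi$, then MAOR converges to the unique solution of* (1) *from every initial vector.*

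*Proof* Here $N=\frac1\alpha[(1-\alpha)D_A+(\alpha-\beta)L_A+\alpha U_A]$, so $\langle M\rangle-|N|=\langle A\rangle$. Since $D_M=\frac1\alpha D_A$, condition (I) holds. $\square$

*Remark 1* Theorem 3.2 contains the theorems of [10] at full strength. Condition (I) is that of Theorem 3.1 there, and (II) is the first alternative of Theorem 3.2 there.

The second alternative uses a positive diagonal matrix $D$ for which $(\langle M\rangle-|N|)D$ is strictly diagonally dominant. By (2), $\langle M\rangle-|N|$ has a positive diagonal, so this dominance means that $De$ also satisfies (2). The alternative consists of (III) with $d=De$, together with the upper bound $\Omega d\le(D_A+\min_i\psi_i\,I)d$. That upper bound is therefore unnecessary. For the linear problem, one-sided weighted conditions of a similar kind appear in [3].

*Remark 2* The proofs in [10] use the following ingredients:

- the inequality $|B^{-1}|\le\langle B\rangle^{-1}$ for $H$-matrices;
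- Hu's bound for $\|B^{-1}C\|_\infty$;
- the characterization of $M$-matrices by scaled diagonal dominance, and an auxiliary lemma derived from it;
- a comparison property of $M$-matrices and the convergence theorem for $M$-splittings;
- two different error matrices, with a separate estimate for each of the three parameter ranges.

Here these are replaced by the slope bound (5) and the one-row estimate (6).

Two points left implicit in [10] are settled at the same time. First, those proofs start from a solution $z^*$, whereas its existence is proved here. Second, their error matrices depend on $k$ through the mean value theorem, so the final step needs a norm bound that is uniform in $k$. The constant $c$ is independent of $k$ from the outset.

These comparisons refer to the proofs in [10], whose scheme is also followed in [11]. The full texts of the related papers [4,5,8,9] were not available for comparison.

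## 4 Examples

Both examples are exact calculations. Let

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad M=mI,\qquad \Omega=\omega I,\qquad \Psi=2I,\qquad h=2.$$

For $d=e$ we have $s_i=1$ and $\mu_i=\min\{2,m,\omega,\omega+m-4\}$. Condition (4) becomes

$$m>1,\qquad \omega>1,\qquad \omega+m>5. \tag{9}$$

*Example 1* Let $q$ be arbitrary and let $\varphi$ satisfy (3). For $m=4$ the splitting is an $H$-splitting. Conditions (I), (II) and (III) require, respectively,

$$\omega\ge6,\qquad \omega\ge4,\qquad \omega>2+\max\{d_1/d_2,\,d_2/d_1\}\ge3.$$

By (9), Method 1 converges for every $\omega>1$.

For $m=\frac54$, the matrix $\langle M\rangle-|N|$ has diagonal entries $\frac12$ and off-diagonal entries $-1$, so the splitting is not an $H$-splitting. Nevertheless, (9) gives convergence for every $\omega>\frac{15}4$. Thus Theorem 3.1 is strictly more general than Theorem 3.2.

*Example 2* Let $\varphi(z)=2z$ and $q=-3e$, so that $z^*=e$. Take $m=2$ and $\omega=3$. The splitting is an $H$-splitting, and for $d=e$ both (4) and (III) become equalities. For $x\ge0$, one step of Method 1 is

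$$x\mapsto x-\tfrac25(A+2I)(x-e).$$

This map exchanges $(2,0)^T$ and $(0,2)^T$. Starting from either vector, $z^{(k)}=x^{(k)}$ does not converge. Hence the strict inequalities in (4) and (III) cannot in general be replaced by weak ones.

## 5 Conclusion

For a diagonal, nondecreasing Lipschitz nonlinearity, the modulus-based matrix splitting iteration is a contraction in a weighted maximum norm whenever the row condition (4) holds. For an $H$-splitting of an $H_+$-matrix, each of Zheng's parameter conditions implies (4). One estimate therefore proves both convergence theorems of [10], together with unique solvability and an explicit linear rate.
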